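# Pointwise and uniform posterior contraction for convex densities and regression functions of several variables

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A prior on convex functions on the unit cube is obtained by taking the maximum of random affine functions, but contraction rates for such priors have been available only under integrated losses. We establish pointwise and uniform rates in every dimension $d$ for one such prior, with a Poisson number of pieces. The true function is fixed, convex and Lipschitz. It is either a positive density, estimated through the Poisson likelihood, or a regression function with Gaussian errors of known variance and a design density bounded above and below. The main theorem is an oracle inequality that bounds the error of a posterior draw at all interior points simultaneously. When the gradient is Lipschitz, it gives the minimax rate $(\log n/n)^{2/(d+4)}$ uniformly on compact subsets of the interior, and $d$ is replaced by $r$ if the function depends on only $r$ unknown linear combinations of its arguments. A second theorem gives the rate $(\log n/n)^{2/(d+4)}$ at any interior point with a positive definite Hessian, without further smoothness elsewhere.

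*Some key words:* Adaptation; Convex density; Convex regression; Oracle inequality; Posterior contraction; Shape restriction; Supremum norm.

## 1. INTRODUCTION

Shape restrictions allow qualitative knowledge to take the place of a smoothing parameter. In a Bayesian analysis the restriction is built into the prior, and the result is usually displayed point by point, as an estimated surface with a credible band. This paper determines how accurate such pointwise summaries are when the restriction is convexity in several variables.

Let $\Delta=[0,1]^d$ and let $f_0$ be a convex function on $\Delta$. In their work on multi-dimensional Bernstein polynomial priors, Zheng et al. (2009, §6) asked for a usable prior on convex densities on $\Delta$. They noted that convex coefficients need not give a convex polynomial, gave sufficient conditions for $d=2$, and left the specification of a prior open. For regression, Hannah & Dunson (2011) proposed random maxima of affine functions and obtained consistency and a rate in the empirical $L_2$ distance. Han (2021) obtained nearly minimax $L_2$ rates for a prior of this kind. An integrated rate controls the error at a point only through interpolation, which loses a power of $n$.

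For $d=1$, the local behaviour of likelihood methods under convexity is well understood (Groeneboom et al., 2001; Dümbgen et al., 2004). For $d\ge2$, consistency is known (Seregin & Wellner, 2010; Seijo & Sen, 2011), and Seregin & Wellner (2010) proved a pointwise lower bound of order $n^{-2/(d+4)}$. We know of no matching pointwise result, even up to logarithms, for a maximum likelihood estimator or for the posterior of a prior on convex functions. For $d\ge5$, least squares is suboptimal even in $L_2$ (Kur et al., 2024). Uniform rates are available for kernel estimators with a selected window (Goldenshluger & Lepski, 2009) and for smoothers that are convexified afterwards (Aguilera et al., 2011).

Sharp Bayesian results in the supremum norm have mainly used conjugacy, or a prior expressed in a fixed basis or tree (Giné & Nickl, 2011; Castillo, 2014; Hoffmann et al., 2015; Castillo & Ročková, 2021). Under multivariate monotonicity, pointwise results have been obtained by mapping an unrestricted posterior into the restricted class (Wang & Ghosal, 2023). A random maximum of affine functions has no such basis, and a single piece may be active on a tiny cell or on most of the cube.

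We show that its posterior nevertheless adapts in the supremum norm to smoothness, anisotropy and effective dimension, and adapts at a point to the local growth of $f_0$. The prior is essentially that of Hannah & Dunson (2011); the contribution is the theory. The proof repairs an inaccurate draw locally by exchanging pieces, and controls the noise in the repair by leaving out the nearby data.

## 2. PRIOR AND POSTERIOR FOR A CONVEX FUNCTION

### 2·1. *Random Maxima of Affine Functions*

For a positive integer $L$, let $\Theta_L$ be the set of affine functions on $\mathbb R^d$ whose $d+1$ coefficients lie in $[-L,L]$. Let $L$ have a probability mass function satisfying
$$0<\pi(L)\le \text{const}\times\exp(-e^L)\qquad(L=1,2,\ldots).$$
Independently, let $K$ be Poisson with a fixed mean $\mu>0$, conditioned to be positive. Given $L$ and $K$, draw the *pieces* $\Gamma=(\ell_1,\ldots,\ell_K)$ independently and uniformly from $\Theta_L$, and put
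$$f=\max(\ell_1,\ldots,\ell_K).\tag{1}$$
We call $(L,\Gamma)$ a configuration and denote its law by $\Pi$. Every continuous convex function on $\Delta$ is a uniform limit of functions (1). Hence $\Pi$ gives positive probability to each uniform neighbourhood of each such function.

### 2·2. *Sampling Models*

Throughout, $f_0$ is convex and Lipschitz on $\Delta$. The number of independent observations is either $n$, or Poisson with mean $n$. We consider two models.

In the *regression model*, $Y_i=f_0(X_i)+\xi_i$. The $X_i$ have a density $w$ on $\Delta$ that is bounded away from zero and infinity, and the $\xi_i$ are independent of them and $N(0,\sigma^2)$ with $\sigma$ known. The likelihood ratio is
$$\Lambda(f)=\exp\Big[\sum_i\big\{\xi_i^2-(Y_i-f(X_i))^2\big\}/(2\sigma^2)\Big].$$

In the *density model*, the $X_i$ have density $w=f_0$, where $\min f_0>0$. We replace (1) by its positive part and use
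$$\Lambda(f)=\exp\Big\{-n\int(f-f_0)\Big\}\prod_i\frac{f(X_i)}{f_0(X_i)}.\tag{2}$$
This is the exact likelihood ratio for a Poisson process of intensity $nf$. For a sample of fixed size $n$, write $f=\tau q$ with $\tau=\int f$. Then (2) is proportional to $\tau^ne^{-n\tau}\prod q(X_i)$. It therefore gives the exact posterior of the convex density $q$ under the prior proportional to $\tau^ne^{-n\tau}d\Pi$.

In both models the posterior is proportional to $\Lambda(f)\,d\Pi$. We write $\mathrm{pr}$ for the joint law of the data, generated under $f_0$, and of one draw from the posterior. Thus $\mathrm{pr}(A)$ is the expected posterior probability of $A$.

## 3. THEORETICAL PROPERTIES OF THE POSTERIOR

### 3·1. *Uniform Contraction*

Write $\Delta^\circ$ for the interior of $\Delta$ and $|S|$ for the volume of a set $S$. A *window* is a convex body $E$ that is symmetric about the origin. For $x\in\Delta^\circ$ define
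$$E_x=\{z\in E:x+z\in\Delta,\ x-z\in\Delta\},\qquad b(x)=\Big(\frac{\log n}{n|E_x|}\Big)^{1/2}.$$
The function $b$ is the usual uniform noise level of a local average over $x+E_x$. We call the window *admissible* if
$$f_0(x+z)+f_0(x-z)-2f_0(x)\le b(x)\qquad(x\in\Delta^\circ,\ z\in E_x),\tag{3}$$
which ensures that the bias of this average does not exceed its noise level. The window may depend on $n$ and $f_0$ and may have any orientation. It plays no part in the prior.

**THEOREM 1.** *In either model of §2·2, there are constants $C$ and $n_0$, depending only on $f_0$, the model and the prior, such that for every $n\ge n_0$ and every admissible window,*
$$\mathrm{pr}\big\{|f(x)-f_0(x)|\le Cb(x)\text{ for all }x\in\Delta^\circ\big\}\ge1-1/n .$$
*In the density model the same holds with $f$ replaced by $q=f/\int f$.*

**COROLLARY 1.** *Let $v_1,\ldots,v_r$ be linearly independent, where $0\le r\le d$, and let $1\le\beta_i\le2$. Suppose in addition that, whenever $x\pm z\in\Delta$,*
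$$f_0(x+z)+f_0(x-z)-2f_0(x)\le A\sum_{i=1}^r|v_i'z|^{\beta_i}.$$
*Put $s=\sum_i1/\beta_i$ and $\epsilon_n=(\log n/n)^{1/(2+s)}$. Then for some $C$ and all large $n$,*
$$\mathrm{pr}\big\{|f(x)-f_0(x)|\le C\,\mathrm{dist}(x,\partial\Delta)^{-d/2}\epsilon_n\text{ for all }x\in\Delta^\circ\big\}\ge1-1/n .$$
*In the density model the same holds for $q$.*

If $f_0$ has Hölder smoothness $\beta\in[1,2]$ and, apart from an affine term, depends on $r$ linear combinations of the coordinates, the rate is $(\log n/n)^{\beta/(2\beta+r)}$. If $f_0$ is affine, it is $(\log n/n)^{1/2}$.

For $\beta=2$ and $r=d$, this is the minimax uniform rate of Stone (1982), including the logarithm. Convexity does not improve that rate, because perturbations with small second derivatives can be added to a strongly convex function without destroying convexity.

### 3·2. *Contraction at a Point*

Condition (3) involves the whole cube. At a point of strict convexity, the following local condition suffices.

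**THEOREM 2.** *In either model of §2·2, let $x_0\in\Delta^\circ$. Suppose that for an affine function $\ell_0$, an invertible matrix $A$, exponents $\beta_1,\ldots,\beta_d>1$ and positive constants $c_1,c_2$,*
$$c_1\sum_i|y_i|^{\beta_i}\le(f_0-\ell_0)(x_0+Ay)\le c_2\sum_i|y_i|^{\beta_i}\tag{4}$$
*for all $y$ near zero. Put $s=\sum_i1/\beta_i$. Then for some $C$ and all large $n$,*
$$\mathrm{pr}\big\{|f(x_0)-f_0(x_0)|\le C(\log n/n)^{1/(2+s)}\big\}\ge1-1/n .$$

If $f_0$ has a second-order expansion at $x_0$ with a positive definite Hessian, then $s=d/2$ and the rate is $(\log n/n)^{2/(d+4)}$. By Alexandrov's theorem, this applies at almost every point of any strongly convex Lipschitz function, even if its kinks are dense. Exponents above two are allowed and give faster rates. In the density model, Theorem 2 concerns the draw $f$ before normalization.

The power of $n$ in Theorem 2 is optimal at every $f_0$ satisfying (4), in the two-point sense of Cai & Low (2015). Let $t=n^{-1/(2+s)}$ and $f_1=\max(f_0,\ell_0+t)$, normalized in the density model. Then $f_1$ is convex, $f_1(x_0)-f_0(x_0)\sim t$ and $n\int(f_1-f_0)^2=O(1)$. The two laws of the data have bounded chi-squared divergence, so no estimator has error $o_p(t)$ under both.

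Both theorems transfer to the usual posterior summaries. By Markov's inequality, with probability $1-O(1/n)$ the exceptional set has posterior mass below $0.025$. The pointwise posterior median and both limits of the equal-tailed 95% credible band then satisfy the stated bounds.

## 4. AN EXCHANGE PRINCIPLE

Both theorems follow by repeatedly improving a crude bound. Let $L_0$ be the least positive integer such that $f_0$ has a supporting affine function in $\Theta_{L_0}$ at every point of $\Delta$. It is finite because $f_0$ is Lipschitz. We call these supporting functions *tangents*. Put
$$\zeta=n^{-1/\{(d+1)(d+3)\}},\qquad p=5(d+1)(d+3).$$

**PROPOSITION 1.** *With a Poisson number of observations and $n$ large, the following has probability at least $1-n^{-3}$:*
$$L_0\le L\le2\log n,\qquad K\le n^2,\qquad\|f-f_0\|_\infty\le\zeta.\tag{5}$$

Let $B:\Delta\to(0,\infty]$ be a nonrandom Borel function. A configuration is *$B$-accurate* if it satisfies (5) and $|f-f_0|\le B$.

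An *exchange* deletes any number of pieces and inserts at least one member of $\Theta_L$. Let $f^*$ be the maximum of the resulting pieces, and write
$$u=f^*-f,\qquad f^\dagger=\max\{f^*,\min(f,f_0)\},\qquad e=f^\dagger-f^*.$$
If $f^*\le\max(f,f_0)$, then $f^\dagger$ lies between $f$ and $f_0$, and $e$ measures how far $f^*$ falls below both.

Let $0<a\le\zeta$, let $J\ge1$, and let $R$ be a parallelepiped. We allow $R$ to extend beyond $\Delta$, but integrals and oscillations are always taken within $\Delta$. Given a constant $C_0$, the exchange is an *$(a,R,J)$-improvement* if:

(i) at most $J$ pieces are inserted, $f^*\le\max(f,f_0)$, $|u|\le Ja$, and $u=0$ outside $R$;

(ii) $\int\{(f-f^\dagger)^2-C_0\,e(B+e)\}\ge a^2|R|/J$;

(iii) for every $k$, the $k^d$ cells $Q$ of the regular subdivision of $R$ satisfy $\sum_Q\mathrm{osc}_Q(u)\le Jak^{d-1}$, where $\mathrm{osc}$ denotes supremum minus infimum;

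(iv) $\int_RB^{3/2}\le(Ja)^{3/2}|R|$.

**PROPOSITION 2.** *With a Poisson number of observations, there are constants $C_0$, $C_1$ and $n_0$, not depending on $B$, with the following property. For $n\ge n_0$, the probability that the posterior draw is $B$-accurate and has an $(a,R,J)$-improvement with*
$$na^2|R|\ge C_1J^p\log n\tag{6}$$
*is at most $n^{-3}$.*

The difficulty is that $u$ depends on the draw, and hence on the noise. Bounded convex functions do not form a Donsker class when $d>4$, so taking a supremum over all possible $u$ is too costly. Lemma 4 shows instead that a posterior draw can be correlated with the noise in a region only in proportion to its error bound there.

Comparing a poor parameter value with a repaired one is an idea used for wavelet and tree priors by Hoffmann et al. (2015) and Castillo & Ročková (2021). Lemma 4 is related in spirit to the cavity method of statistical physics and to the selection bias bounds of Russo & Zou (2016). The affine normalization in Appendix 1 is borrowed from the theory of the Monge–Ampère equation (Caffarelli, 1990). The calculation in Lemma 1(b) is of the kind used for Macbeath regions by Bárány & Larman (1988).

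## 5. FURTHER DISCUSSION

The draws are piecewise affine, but they can be reported as Bernstein densities. A continuous convex function on $\Delta$ is a uniform limit of convex polynomials (Shvedov, 1981), and a polynomial that is positive on $\Delta$ has positive Bernstein coefficients at all sufficiently high orders. A positive draw $q$ can therefore be replaced by an exactly convex Bernstein density within uniform distance $1/n$, and the bound of Theorem 1 is retained.

Our results bound the width of credible bands and their distance from the truth. They do not establish nominal coverage, and they do not address the mixing time of posterior samplers. The proof of Lemma 4 uses independence of the data in disjoint regions. An extension to shape-restricted spectral densities under Whittle's likelihood would need a substitute for this step.

## APPENDIX 1: PROOF OF THEOREM 1 AND COROLLARY 1

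In the appendices, $n$ is large and $c,C$ are positive constants that may change from line to line. They do not depend on $n$, $E$, $B$ or the configuration.

We take the number of observations to be Poisson and prove both theorems with failure probability at most $n^{-2}$. The posterior is the same function of the data under both sampling schemes, and a Poisson variable with mean $n$ equals $n$ with probability at least $1/(3n^{1/2})$. Conditioning on this event gives the results for fixed sample size.

We use the theorem of John (1948): every convex body has an affine image that lies between the balls of radii $1$ and $d$ about the origin. In particular, a convex body contains, and is contained in, parallelepipeds of comparable volume.

**LEMMA 1.** *Let $x\in\Delta^\circ$ and $0<t\le1$.*

*(a) For $y\in\Delta$, we have $b\{tx+(1-t)y\}\le t^{-d/2}b(x)$.*

*(b) If a convex body $R$ contains $x+tE_x$, then $\int_Rb^{3/2}\le Ct^{-3d/4}b(x)^{3/2}|R|$.*

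*Proof.* Part (a) follows from $tE_x\subset E_{tx+(1-t)y}$.

For (b), choose a parallelepiped $P\subset tE_x/2$ with $|P|\ge ct^d|E_x|$, and tile $\mathbb R^d$ by its translates. Since $P-P\subset tE_x\subset R-x$, the tiles meeting $R$ lie in $2R-x$. There are thus at most $2^d|R|/|P|$ of them. The intersection of a tile with $\Delta$ has at most $4d$ facets and can be divided into at most $C$ simplices.

Let $y$ have barycentric coordinates $t_0,\ldots,t_d$ in such a simplex $S$. The set $\{z:y\pm z\in S\}$ is contained in $E_y$. Its volume is at least $c|S|\prod t_i$, as is seen by varying each coordinate other than the largest by at most $t_i/d$. Since $\prod t_i^{-3/4}$ is integrable over the simplex,
$$\int_S|E_y|^{-3/4}dy\le C|S|^{1/4}\le C|P|^{1/4}.$$
Summing gives $\int_R|E_y|^{-3/4}dy\le C|R||P|^{-3/4}$, which proves (b). □

**LEMMA 2.** *Let $R$ be a parallelepiped. Suppose that a function $v$ on $R\cap\Delta$ has convex sublevel sets, or convex superlevel sets. Then the cells in* (iii) *satisfy $\sum_Q\mathrm{osc}_Q(v)\le Ck^{d-1}\mathrm{osc}_R(v)$.*

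*Proof.* Changing the sign if necessary, assume that the sublevel sets are convex. The oscillation on $Q$ is the measure of the set of levels $t$ for which $Q$ meets both $\{v\le t\}$ and $\{v>t\}$. Such a cell meets the boundary of $\{v\le t\}$, and the boundary of a convex set meets at most $Ck^{d-1}$ cells. Integrate over $t$. □

*Proof of Theorem 1.* Let $B=Tb$ with $T\ge1$. We show that there is a constant $T_0$ such that, for $T\ge T_0$, every $B$-accurate configuration that is not $B/2$-accurate has an improvement satisfying (6).

This suffices. Since $|E_x|\le1$, a configuration satisfying (5) is $n^{1/2}b$-accurate. Proposition 1 and $O(\log n)$ applications of Proposition 2 then give $|f-f_0|\le T_0b$ with probability at least $1-n^{-2}$. On this event in the density model, $|\tau-1|\le\zeta$, and Lemma 1(b) with $R=\Delta$ gives $|\tau-1|\le T_0\int b\le Cb(x)$ for every $x$. The assertion about $q$ follows.

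By Lemma 1(a),
$$B(x+z)\le2^{d/2}B(x)\qquad(z\in E_x/2).\tag{7}$$

*Case 1: $f(x)<f_0(x)-B(x)/2$ for some $x$.* Insert a tangent $\ell$ at $x$ and delete nothing. Then $u=(\ell-f)_+$, the function $f^*$ lies between $f$ and $f_0$, and $e=0$. Put $a=\max u$, so that $B(x)/2\le a\le\zeta$. Let $R$ contain the convex set $\{u>0\}$ and have comparable volume.

By (3), $0\le f_0-\ell\le b(x)$ on $x+E_x$. With (7), this gives $\ell-f\ge-CB(x)$ on $x+E_x/2$. The function $\ell-f$ is concave and exceeds $B(x)/2$ at $x$, so it is positive on $x+cE_x$. Therefore $na^2|R|\ge cT^2\log n$.

Concavity also gives $\int u^2\ge ca^2|R|$. Together with Lemmas 2 and 1(b), this verifies (i)–(iv) with $J=C$. Hence (6) holds for large $T_0$.

*Case 2: $f(x)>f_0(x)+B(x)/2$ for some $x$.* We proceed in five steps.

*Step 1: choice of a piece.* For each piece $\ell$, define
$$\rho(\ell)=\max_x\frac{(\ell-f_0)_+(x)}{B(x)}\le1,\qquad V(\ell)=n\int(\ell-f_0)_+^2 .$$
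The maximum exists because $1/B$ extends continuously by zero to $\partial\Delta$.

Suppose that $\rho=\rho(\ell)>0$ is attained at $x$. The concave function $v=\ell-f_0$ satisfies $v\le B$. By (3) and (7), for $z\in E_x/2$,
$$v(x+z)\ge2v(x)-v(x-z)-b(x)\ge-CB(x).$$
Concavity now yields
$$\ell-f_0\ge\rho B(x)/2\quad\text{on }x+c\rho E_x.\tag{8}$$
Some piece has $\rho>1/2$, and (8) shows that this piece has $V\ge cT^2\log n$.

Let $\alpha>0$ be an exponent to be chosen in terms of $d$. From now on $c$ and $C$ may depend on $\alpha$. The symbol $\kappa$ denotes exponents that depend on $d$ but not on $\alpha$.

Choose a piece $\ell$ that maximizes $\rho(\ell)^\alpha V(\ell)$. Let $x$ attain $\rho(\ell)$, and put $M=1/\rho(\ell)$ and $a=\max(\ell-f_0)\le\zeta$. Then
$$V(\ell)\ge cM^\alpha T^2\log n,\qquad B(x)\le Ma.\tag{9}$$

*Step 2: normalization.* Choose affine coordinates in which the convex body $\{y\in\Delta:\ell(y)\ge f_0(y)\}$ lies between the balls of radii $1$ and $d$ about the origin. Subtract $\ell$ from $f$, $f_0$ and all pieces, and divide these functions and $B$ by $a$. These operations preserve (i)–(iv), with $a$ replaced by one. We keep the same symbols, except that the transformed $f_0$ is called $h$.

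We have $h\le0$ on the unit ball, and $\min h=-1$ is attained within distance $d$ of the origin. For $\|y\|\le d$, the origin is a convex combination of $y$, with weight $1/(d+1)$, and the point $-y/d$ of the unit ball. Hence $h(0)\le-1/(d+1)$. By Lemma 1(a) and (9), the same observation gives $B(0)\le CM$. With $\eta=1/\{4(d+1)\}$, it follows that
$$h(y)\le-2\eta\quad(\|y\|\le1/2),\qquad B\le CMt^{-d/2}\ \text{ on }(1-t)\Delta\quad(0<t\le1).\tag{10}$$
By (8), (9) and Lemma 1(b), every convex body $R$ containing the ball of radius $d$ satisfies
$$\int_RB^{3/2}\le CM^\kappa|R|.\tag{11}$$

*Step 3: the deleted pieces.* Let $H$ consist of the pieces $\ell'$ such that $\ell'-h\ge\eta$ at some point $z$ with $\|z\|\le1/2$, and let $F$ be their maximum. The chosen piece, which is now zero, belongs to $H$. Thus $F\ge0$.

For $\ell'\in H$, (10) gives $\rho(\ell')\ge c/M$. The choice of $\ell$ then implies $V(\ell')\le CV(\ell)$, so that
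$$\int(\ell'-h)_+^2\le C.\tag{12}$$
The convex function $h$ takes values in $[-1,0]$ on the unit ball, so it is $4$-Lipschitz on the ball of radius $3/4$. On the half-ball $\{y:\|y-z\|\le\eta/8,\ \ell'(y)\ge\ell'(z)\}$ we therefore have
$$(\ell'-h)(y)\ge(\ell'-h)(z)-\eta/2+\ell'(y)-\ell'(z)\ge\eta/2 .$$
By (12), the coefficients of $\ell'$ are bounded by $C$.

The convex set $\{\ell'-h\ge\eta/2\}$ contains this half-ball and, by (12), has volume at most $C$. It therefore lies within distance $C$ of $z$. Concavity along rays from $z$ gives $(\ell'-h)(y)\le C-c\|y\|$ on $\Delta$.

By (10), $|f-h|\le CM$ on $\Delta/2$. Since $\ell'-f$ is concave,
$$(\ell'-f)(y)\le2(\ell'-f)(y/2)-(\ell'-f)(0)\le CM-c\|y\|\qquad(y\in\Delta).\tag{13}$$
Consequently $F<f$ outside a set $\Delta_1=\{y\in\Delta:\|y\|\le CM\}$, whose radius we take to be at least $d$.

*Step 4: the inserted pieces.* Let $0<\gamma<1/4$, and let $\{y_j\}$ be a $\gamma$-net in $(1-\gamma)\Delta_1$ with at most $C(M/\gamma)^d$ points. For each $j$, choose $\ell_j\in H$ with $\ell_j(y_j)=F(y_j)$, and a tangent $g_j$ to $h$ at $y_j$.

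Delete $H$ and insert the functions $m_j=(\ell_j+g_j)/2$. In the original coordinates these belong to the convex set $\Theta_L$. Their maximum $G$ satisfies $G\le(F+h)/2$, so $f^*\le\max(f,h)$.

On the ball of radius $1/2$, each retained piece is below $h+\eta\le(F+h)/2$. Hence $f^\dagger\le(F+h)/2\le f-\eta$ there, and
$$\int(f-f^\dagger)^2\ge c.\tag{14}$$

To bound $e$, fix $y\in\Delta_1$ and choose $j$ such that $y_j=(1-\gamma)y+\gamma z$ with $\|z\|\le1$. Put $t=(1-\gamma)^2$. Since $g_j(z)\le h(z)\le0$, we have $h(y_j)\le(1-\gamma)g_j(y)$. Also $ty=(1-\gamma)y_j+\gamma\{-(1-\gamma)z\}$, so $h(ty)\le(1-\gamma)h(y_j)$. Thus
$$g_j(y)\ge h(ty)/t\ge h(ty)-C\gamma .$$
The members of $H$ are $C$-Lipschitz and $\|y-y_j\|\le C\gamma M$. Therefore
$$G(y)\ge\{F(y)+h(ty)\}/2-C\gamma M\qquad(y\in\Delta_1).\tag{15}$$

The function $e$ can be positive only where $f^*<f$. At such points $f=F$, so they lie in $\Delta_1$. Let $\bar h=\min(h,\max_{\Delta_1}F)$, so that $-1\le\bar h\le CM$. On $\Delta_1$ we have $\min(F,h)\le(F+\bar h)/2$, and (15) gives
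$$e(y)\le\{\bar h(y)-\bar h(ty)\}/2+C\gamma M .$$
The right side is nonnegative because $h(ty)\le th(y)\le h(y)+2\gamma$. Moreover,
$$\int_{\Delta_1}\{\bar h(y)-\bar h(ty)\}\,dy=\int_{\Delta_1}(1+\bar h)-t^{-d}\int_{t\Delta_1}(1+\bar h)\le CM|\Delta_1\setminus t\Delta_1|.$$
Hence $e\le CM$ and $\int e\le C\gamma M^{d+1}$.

Hölder's inequality and (11) now give $\int e(B+e)\le C\gamma^{1/3}M^\kappa$. In view of (14), we can choose $\gamma=cM^{-\kappa}$ so that the integral in (ii) is at least a positive constant.

*Step 5: support and oscillation.* Put $M_1=M\gamma^{-d/2}$, so that $B(y_j)\le CM_1$ by (10). The concave function $g_j-f$ is at least $-CM_1$ at $y_j$. By Lemma 1(a), it is at most $CM_1$ at the midpoint of $y_j$ and any $y\in\Delta$. It is therefore at most $CM_1$ throughout $\Delta$. Adding (13) gives
$$(m_j-f)(y)\le CM_1-c\|y\|.$$
Thus $u$ vanishes outside a cube $R$ of side $CM_1$, centred at the origin and containing the ball of radius $d$. We have
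$$u=\max_j(m_j-f)_+-(F-f^*)_+ .$$

Each $(m_j-f)_+$ has convex superlevel sets and is at most $CM_1$. On $R$, the convex function $F$ lies in $[0,CM_1]$. Also $f^*\ge-CM$, by (15) on $\Delta_1$ and because $f^*\ge f\ge0$ elsewhere. In the last term we may therefore replace $f^*$ by $\min(f^*,\max_RF)$, which has convex sublevel sets and oscillation at most $CM_1$. It follows that $|u|\le CM_1$ and, by Lemma 2,
$$\sum_Q\mathrm{osc}_Q(u)\le C(M/\gamma)^dM_1k^{d-1}.$$

Together with Step 4 and (11), this proves (i)–(iv) with $J=CM^\kappa$, where $\kappa$ does not depend on $\alpha$. In the original coordinates, (9) gives
$$na^2|R|\ge V(\ell)\ge cM^\alpha T^2\log n .$$
Taking $\alpha=\kappa p$ and then $T_0$ large yields (6). □

*Proof of Corollary 1.* For a small constant $\delta>0$, take
$$E=\{z:\|z\|\le1,\ |v_i'z|\le(\delta\epsilon_n)^{1/\beta_i}\text{ for }i\le r\}.$$
Its volume is comparable to $(\delta\epsilon_n)^s$, so $b(x)\ge c\delta^{-s/2}\epsilon_n$. The left side of (3) is at most $Ar\delta\epsilon_n$, so $E$ is admissible for small $\delta$. Since $E_x\supset\mathrm{dist}(x,\partial\Delta)E$, the result follows from Theorem 1. □

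## APPENDIX 2: PROOF OF THEOREM 2

*Proof.* For $0<t\le\zeta$, use coordinates $y$ defined by
$$x=x_0+A(t^{1/\beta_1}y_1,\ldots,t^{1/\beta_d}y_d)'.$$
Subtract $\ell_0$ from all functions and divide by $t$. Let $h$ be the transformed $f_0$. Let $Q(r)=[-r,r]^d$, and let $Q_t(r)$ be the same set in the original coordinates. For large $n$, the bounds in (4) hold for $h$ on any fixed cube. In particular $h\ge0$, and its lower bound grows faster than linearly.

We choose two constants $r_1$ and $r_2$.

- Affine functions that are at most $h+1$ on $Q(3)$ and at least $h$ somewhere in $Q(2)$ have bounded coefficients. Choose $r_1>3$ so that all of them are below $h-2$ on $\partial Q(r_1)$.
- Tangents to $h$ at points of $Q(r_1)$ also have bounded coefficients. Choose $r_2>r_1+1$ so that all of them are below $h-2$ on $\partial Q(r_2)$.

Next choose $\theta\in(0,1)$ with $r_2\theta^{1/\beta_i}\le1$ for all $i$, so that $Q_{\theta t}(r_2)\subset Q_t(1)$. Let $B_t=t$ on $Q_t(r_2)$ and $B_t=1$ elsewhere.

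Consider a configuration that is $B_t$-accurate but not $B_{\theta t}$-accurate. In the new coordinates, $|f-h|\le1$ on $Q(r_2)$, and $|f-h|>\theta$ somewhere in $Q(1)$. Both functions are convex and bounded on $Q(3)$, hence $C$-Lipschitz on $Q(2)$. Therefore
$$\int_{Q(2)}(f-h)^2\ge c.\tag{16}$$

Delete all pieces that are at least $h$ somewhere in $Q(2)$, and insert tangents at the points of a $\gamma$-net in $Q(r_1)$.

For a deleted piece $m$, the concave function $m-f$ is at least $-1$ at a point of $Q(2)$ and is below $-1$ on $\partial Q(r_1)$. It is thus negative outside $Q(r_1)$. In the same way, the inserted pieces are below $f$ outside $Q(r_2)$. Hence $u=0$ outside $R=Q(r_2)$.

The maximum of the inserted pieces is at most $h$ everywhere and at least $h-C\gamma$ on $Q(r_1)$. Therefore $f^*\le\max(f,h)$, and $e$ is at most $C\gamma$ and vanishes outside $Q(r_1)$. On $Q(2)$ we have $h-C\gamma\le f^\dagger\le h$. By (16), the integral in (ii) is at least a positive constant when $\gamma$ is a small enough constant.

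Both $f$ and $f^*$ are convex and bounded on $R$, so Lemma 2 gives (iii). Conditions (i) and (iv) are immediate. We have obtained a $(t,Q_t(r_2),J)$-improvement with $J$ constant.

Since $|Q_t(r_2)|=ct^s$, condition (6) holds whenever $t\ge C(\log n/n)^{1/(2+s)}$. A configuration satisfying (5) is $B_\zeta$-accurate. Apply Proposition 1, and then Proposition 2 for $t=\zeta,\theta\zeta,\theta^2\zeta,\ldots$, stopping when $t$ falls below this threshold. There are $O(\log n)$ steps, which proves the theorem. □

## APPENDIX 3: PROOF OF PROPOSITION 1

*Proof.* Let $\Omega$ be the event $\sum_i(1+|\xi_i|)\le Cn$, where $\xi_i=0$ in the density model. For large $C$, its complement has probability at most $e^{-cn}$. Put $\delta=n^{-1/(d+1)}$, so that $\delta^{-d}=n\delta$.

Take $L=L_0$ and tangents at the $O(\delta^{-d})$ points of a $\delta$-net of $\Delta$, and allow each coefficient to vary by $\delta$ within $[-L_0,L_0]$. These configurations have prior mass at least $\exp(-Cn\delta\log n)$ and satisfy $\|f-f_0\|_\infty\le C\delta$. On $\Omega$ they have $\Lambda(f)\ge e^{-Cn\delta}$, so
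$$\int\Lambda\,d\Pi\ge\exp(-Cn\delta\log n).\tag{17}$$
The event that $L>2\log n$ or $K>n^2$ has prior mass at most $Ce^{-n^2}$. Since $\mathbb E\Lambda(f)\le1$, (17) shows that its expected posterior mass is at most $e^{-cn}$.

The remaining functions $f$ have supremum norm and Lipschitz constant at most $C\log n$. Round $f$ upwards to multiples of $\delta$ on a grid of mesh $c\delta/\log n$. This gives a step function $\bar f$ with $f\le\bar f\le f+2\delta$, from a family of at most $\exp\{Cn\delta(\log n)^{d+1}\}$ functions. On $\Omega$, we have $\Lambda(f)\le\Lambda(\bar f)\exp(Cn\delta\log n)$ in both models.

If $\|f-f_0\|_\infty>\zeta$, then $|\bar f-f_0|\ge\zeta/4$ on a set of volume at least $c(\zeta/\log n)^d$. In the density and regression models respectively, $-\log\mathbb E\{\Lambda(\bar f)^{1/2}\}$ equals
$$\frac n2\int(\bar f^{1/2}-f_0^{1/2})^2,\qquad n\int\big[1-\exp\{-(\bar f-f_0)^2/(8\sigma^2)\}\big]w .$$
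Each is at least $z=cn\zeta^{d+2}(\log n)^{-d}$, which exceeds $n\delta$ by a positive power of $n$.

By Markov's inequality and a union bound, all these $\bar f$ satisfy $\Lambda(\bar f)\le e^{-z}$, except with probability $e^{-z/4}$. With (17), this bounds the expected posterior mass of the corresponding functions $f$ by $Ce^{-z/4}$.

Finally, suppose that for infinitely many $n$ some configuration with $L<L_0$ satisfies $\|f-f_0\|_\infty\le\zeta$. Taking limits of active pieces gives, at each point of $\Delta$, a supporting function of $f_0$ in the compact set $\Theta_{L_0-1}$. This contradicts the definition of $L_0$. □

## APPENDIX 4: PROOF OF PROPOSITION 2

Let $\Omega$ be as in Appendix 3. Put $\delta_0=\min f_0/2$ in the density model and $\delta_0=1$ in the regression model.

**LEMMA 3.** *Consider the configurations with $L\le2\log n$ and $K\le n^2$ that have an exchange, inserting some number $j\le n$ of pieces, for which*
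$$\|f^*-f_0\|_\infty\le\delta_0,\qquad\log\Lambda(f^*)-\log\Lambda(f)\ge(2d+10)j\log n .$$
*On $\Omega$, their posterior probability is at most $n^{-5}$.*

*Proof.* Fix $L$ and $j$. Let $\nu$ be the uniform law on $\Theta_L$, and regard $\Lambda$ as a function of the pieces.

Changing each inserted coefficient by at most $1/n$ changes $\log\Lambda(f^*)$ by at most $C$ on $\Omega$. These perturbations have $\nu^j$-measure at least $n^{-2(d+1)j}$. Every configuration in question therefore satisfies
$$\Lambda(\Gamma)\le Cn^{-8j}\sum_{\Gamma'}\int\Lambda(\Gamma'\cup\Gamma'')\,\nu^j(d\Gamma''),\tag{18}$$
where $\Gamma'$ ranges over the subcollections of $\Gamma$ with at most $n^2$ members.

Let $\pi_k=e^{-\mu}\mu^k/k!$ and $I_k=\int\Lambda\,d\nu^k$. Integrating the sum in (18) against $\sum_K\pi_K\nu^K$ gives at most
$$\sum_{k\le n^2}\sum_{K\ge k}\pi_K\binom Kk I_{k+j}=\sum_{k\le n^2}\frac{\mu^k}{k!}I_{k+j}\le e^\mu\Big(\frac{2n^2}{\mu}\Big)^j\sum_{k\ge1}\pi_kI_k .$$
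The last sum is the normalizing constant of the posterior given $L$. The conditional posterior probability is thus at most $C(2/\mu)^jn^{-6j}$. Sum over $j\ge1$ and average over $L$. □

For a bounded function $\phi$, define
$$W_0(\phi)=\sum_i\phi(X_i)-n\int\phi w .$$
Let $W_1(\phi)=W_0(\phi/f_0)$ in the density model, and $W_1(\phi)=\sigma^{-2}\sum_i\xi_i\phi(X_i)$ in the regression model. Let $W$ denote either $W_0$ or $W_1$.

Write $\Lambda_S$ for the likelihood ratio of the observations in a set $S$. Consider a nonrandom $\phi$ with $|\phi|\le1$ and a nonrandom $f$ with $\|f-f_0\|_\infty\le\delta_0$. The exponential formula for Poisson processes gives
$$\mathbb Ee^{W(\phi)}\le\exp\Big(Cn\int\phi^2\Big),\qquad\mathbb E\{\Lambda_S(f)^{\pm3}\}\le\exp\Big\{Cn\int_S(f-f_0)^2\Big\}.\tag{19}$$

**LEMMA 4.** *Let a bounded function $\phi$ and a parallelepiped $Q$ be chosen measurably from the configuration, without other use of the data. Outside an event of probability $n^{-5}$, a $B$-accurate posterior draw satisfies*
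$$|W(\phi1_Q)|\le C\,\mathrm{osc}_Q(\phi)\,n\int_QB+C\|\phi\|_\infty\{(n|Q|\log n)^{1/2}+\log n\}.$$

*Proof.* Let $\mathcal A$ be the set of $B$-accurate configurations. Suppose first that $|\phi|\le1$, and that $S\subset\Delta$ is a fixed set on which $\min(B,\zeta)\le t\le1$.

Let $\nu$ be the posterior based on the observations outside $S$, conditioned on $\mathcal A$. If $\mathcal A$ has mass zero, there is nothing to prove. Put $Z=\pm tW(\phi1_S)/3$. Restricting the posterior denominator to $\mathcal A$ and then using Jensen's inequality, we obtain
$$\int_{\mathcal A}e^Z\,d\Pi(\cdot\mid\text{data})\le\frac{\int e^Z\Lambda_S\,d\nu}{\int\Lambda_S\,d\nu}\le\int e^Z\Lambda_S\,d\nu\int\Lambda_S^{-1}\,d\nu .$$

The measure $\nu$ is independent of the observations in $S$. By Fubini's theorem, Hölder's inequality with three equal exponents, and (19), the right side has expectation at most $\exp(Cnt^2|S|)$. Hence for any fixed $m$, except with probability $2n^{-m}$, a draw in $\mathcal A$ satisfies
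$$|W(\phi1_S)|\le C(nt|S|+t^{-1}\log n),\tag{20}$$
where $C$ depends on $m$.

Now let $S\subset\Delta$ be any fixed set of positive volume. Put
$$t_0=\min\big[1,\{\log n/(n|S|)\}^{1/2}\big].$$
Partition $S$ according to whether $\min(B,\zeta)$ lies in $(0,t_0]$ or in $(2^{j-1}t_0,2^jt_0]$ for $j\ge1$. There are $O(\log n)$ nonempty parts, and each has $2^jt_0\le1$. Applying (20) with $t=2^jt_0$ and summing gives
$$|W(\phi1_S)|\le C\Big\{n\int_S\min(B,\zeta)+(n|S|\log n)^{1/2}+\log n\Big\}.\tag{21}$$
For the constant function, the first bound in (19) gives directly
$$|W(1_S)|\le C\{(n|S|\log n)^{1/2}+\log n\}.\tag{22}$$
In (21) and (22), the failure probability can be made smaller than any fixed negative power of $n$ by increasing $C$.

It remains to let $Q$ depend on the draw. Round the coefficients of its $2d$ defining half-spaces inwards and outwards. This gives sets
$$Q^-\subset Q\cap\Delta\subset Q^+\subset\Delta,\qquad|Q^+\setminus Q^-|\le1/n,$$
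where $(Q^-,Q^+)$ belongs to a fixed family of at most $n^C$ pairs. For a value $\phi_0$ of $\phi$ on $Q$, write
$$\phi1_Q=\phi_01_{Q^-}+(\phi-\phi_0)1_{Q^-}+\phi1_{Q\setminus Q^-}.$$
Apply (22) to the first term. Apply (21), after rescaling, to the second term on $Q^-$ and to the third on $Q^+\setminus Q^-$. For each pair, set these functions to zero on configurations that use a different pair. A union bound over the pairs completes the proof. □

*Proof of Proposition 2.* For each $B$-accurate configuration that has an improvement satisfying (6), select one such improvement. The conditions are Borel and do not involve the data. By the Jankov–von Neumann selection theorem, the selection can be taken to be a universally measurable function of the configuration.

Put $U=na^2|R|$. Condition (ii) gives $U\le nJ$, so (6) implies $J\le n^{1/(p-1)}$. Consequently $J^4\zeta\to0$ uniformly, and $\|f^*-f_0\|_\infty\le(J+1)\zeta\le\delta_0$.

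In the density and regression models respectively, let
$$D(f)=\int\{f-f_0-f_0\log(f/f_0)\},\qquad D(f)=\int\frac{(f-f_0)^2w}{2\sigma^2}.$$
As a function of the value of $f$, each integrand is minimized at $f_0$. Its second derivative is between $c$ and $C$ within distance $\delta_0$ of $f_0$. Since $f^\dagger$ lies between $f$ and $f_0$,
$$D(f)-D(f^\dagger)\ge c\int(f-f^\dagger)^2,\qquad D(f^*)-D(f^\dagger)\le C\int e(B+e).$$
Take $C_0$ to be the ratio $C/c$ of these constants. Then (ii) gives $n\{D(f)-D(f^*)\}\ge c_0U/J$ for a constant $c_0>0$.

We have the identity
$$\log\Lambda(f^*)-\log\Lambda(f)=n\{D(f)-D(f^*)\}+W_1(u)+W_0(\psi).\tag{23}$$
Here $\psi=\log(f^*/f)-u/f_0$ in the density model, and $\psi=\{(f-f_0)^2-(f^*-f_0)^2\}/(2\sigma^2)$ in the regression model. In both cases $\psi$ vanishes outside $R$, and
$$|\psi|\le C|u|(\zeta+|u|)\le CJ^2a\zeta .$$

Divide $R$ into $k^d$ cells, where $k=\lceil C_2J^9\rceil$ and $C_2$ is a large constant. For large $n$ we have $k^d\le n$. By Hölder's inequality and conditions (i), (iii) and (iv),
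$$\sum_Q\mathrm{osc}_Q(u)\int_QB\le\Big\{\sum_Q\mathrm{osc}_Q(u)^3|Q|\Big\}^{1/3}\Big(\int_RB^{3/2}\Big)^{2/3}\le CJ^2k^{-1/3}a^2|R| .$$
Condition (iv) also gives $\int_RB\le Ja|R|$.

Apply Lemma 4 to $u$ and to $\psi$ on each cell. This takes at most $2n$ applications. Outside an event of probability $2n^{-4}$,
$$|W_1(u)|+|W_0(\psi)|\le C\big\{J^2k^{-1/3}U+J^3\zeta U+Jk^{d/2}(U\log n)^{1/2}+Jk^d\log n\big\}.$$
Each of the four terms can be made at most $c_0U/(8J)$. For the first, choose $C_2$ large. For the second, use $J^4\zeta\to0$. For the last two, use (6) with $C_1$ large, noting that $p\ge9d+4$.

By (23), enlarging $C_1$ if necessary,
$$\log\Lambda(f^*)-\log\Lambda(f)\ge c_0U/(2J)\ge(2d+10)J\log n .$$
At most $J\le n$ pieces were inserted, so the configuration belongs to the set in Lemma 3. The total probability is at most $2n^{-4}+n^{-5}+e^{-cn}\le n^{-3}$. □
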